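\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\one}{\mathbf 1}

\title{Conformalized Counterexample-Driven Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An imaging system that acquires one band of measurements at a time can ask after every band whether to stop. We want the reconstruction error to meet a target with probability $1-\alpha$ in each of several overlapping groups of images, using nearly as few measurements as any sequential rule. We introduce \emph{Counterexample-Driven Sensing} (CoDS). It draws images from a posterior sampler, acquires a band only when a draw is far from the current reconstruction, and stops when a conformally calibrated budget runs out. For exchangeable images and a nonincreasing loss, CoDS has finite-sample coverage in every group, whatever the sampler. The groups may depend on the unobserved true image. Suppose also that the images are i.i.d., the sampler is exact, and each draw serves the currently worst-covered group. Then the expected sampling rate of CoDS is at most $a$ times that of the best sequential rule with miscoverage $\alpha/b$ in every group, up to a calibration error in the level. Here the user chooses $a>1$, and $b=a\log\{a/(a-1)\}$. One may take $a=b=e/(e-1)$ for any number of groups, steps and pixels. For small $\alpha$, we prove that no procedure can improve this curve in the worst case if it conditions the sampler only on measurements that were really acquired. In contrast, the best rule with a fixed number $k$ of decision times can lose a factor of order $\alpha^{-1/(k+1)}$.
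\end{abstract}

\section{Introduction}
\label{sec:introduction}

Scan time is a scarce resource in magnetic resonance imaging and in many other sensing systems. Some images can be reconstructed well from a few measurements and others cannot, so it is natural to let the data decide when a scan ends. The difficulty is that the reconstruction error depends on the part of the image that has not been measured.

\citet{yang2026} formulate this as a problem of conformal prediction. Their method, CoRAS, examines the reconstruction path at one fixed decision time, predicts when the error will fall below a target, and commits to a calibrated final sampling rate. They pose the sequential version, in which the decision is revisited along the path, as an open problem. Their experiments raise a second problem: coverage falls below the nominal level on images whose true entropy is high. True entropy is not available to the stopping rule, so it cannot be used to sort test images into strata.

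Validity alone does not settle either problem, because a full scan is always valid. The real question is how close a valid rule can come to the \emph{smallest possible} number of measurements. The natural benchmark is a rule that knows the image distribution, sees every measurement as it arrives, and solves the resulting optimal stopping problem under all the coverage constraints.

\subsection{Overview}

We show that a simple rule is within a small constant of this benchmark. In each round, \emph{Counterexample-Driven Sensing} (CoDS) draws one image that is plausible given the measurements so far. If the current reconstruction would be unacceptable for that image, the draw is a counterexample and can trigger the acquisition of another band. Each round serves one group, and only counterexamples in that group count. The scan ends when a random budget is spent, and conformal prediction sets the scale of the budget. We assume throughout that the loss does not increase along the scan.

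\begin{enumerate}
\item \emph{Coverage.} For exchangeable images, CoDS has miscoverage at most $\alpha$ in each of any finite list of overlapping groups, for every sampler (Theorem~\ref{thm:valid}).
\item \emph{Cost.} For i.i.d.\ images, its expected sampling rate is at most $a$ times that of the best sequential rule with miscoverage about $\alpha/b$ in every group, where $b=a\log\{a/(a-1)\}$ (Theorem~\ref{thm:cost}). This needs an accurate sampler and a schedule that serves a nearly worst-covered group. Errors in either one reduce the comparison level additively. The number of groups enters the comparison only through a logarithm in the calibration error.
\item \emph{Optimality.} No procedure improves the pair $(a,b)$ in the worst case, however many images and exact posterior draws it uses, unless it conditions on invented measurements (Theorem~\ref{thm:lower}). This holds for small $\alpha$, and also at ordinary levels such as $\alpha=0.1$ with $a=e/(e-1)$ when there is a rare group.
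\end{enumerate}

The cost bound comes from a balance between two quantities. The speed at which CoDS spends measurements equals its own miscoverage in the group being served. Once a competing rule has stopped, that speed is at most the competitor's miscoverage.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:problem} defines the benchmark and shows why a few decision times, or a confidence threshold, cannot approach it. Section~\ref{sec:method} presents CoDS and its guarantees, Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:discussion} discusses limitations. All proofs are in Appendix~\ref{app:proofs}.

\section{Related work}
\label{sec:related}

Several methods calibrate a sequential stopping rule by tuning confidence thresholds on held-out data \citep{schuster2022,ringel2024}, often through Learn-then-Test \citep{angelopoulos2021}. \citet{habib2026} study the coverage of prediction sets under adaptive early exit. In imaging, \citet{wen2024} acquire measurements until a conformal interval built from posterior samples is short, and \citet{corlay2026} calibrate the number of posterior votes drawn at a measurement state. We do not know of an earlier conformal stopping rule whose cost is bounded by a constant multiple of the cost of the best sequential rule for every image distribution, even with one group and an exact sampler.

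Coverage within groups can be obtained by calibrating each group separately and taking the largest threshold \citep{vovk2005,barber2021}. Our validity proof is this standard argument. Sharper methods for overlapping groups are given by \citet{jung2023} and \citet{gibbs2025}. Repeatedly repairing the worst group is the idea behind multicalibration \citep{hebert2018}. Here it leads to a bound on the number of measurements, with the same constants as for one group.

The closest antecedent of our cost bound is the work of \citet{ma2023}. They minimize elapsed time plus an observed nonnegative supermartingale, and give an $e/(e-1)$-competitive rule that extends the randomized ski-rental algorithm of \citet{karlin1994}. With one group, an exact sampler and $a=e/(e-1)$, our Lemma~\ref{lem:budget} is a sampled version of their result, and our exponential budget is the ski-rental distribution. The curve $b=a\log\{a/(a-1)\}$ is known as the robustness--consistency curve of ordinary ski rental \citep{wei2020}. What is new here is that many coverage constraints can be met at once with no loss in these constants, that one draw per round suffices, and that the curve remains optimal for procedures that see whole posterior samples. Using a random counterexample to test a current guess goes back to \citet{angluin1988}.

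With one group, the benchmark is a Bayesian quickest-detection problem \citep{shiryaev1963} with an arbitrary observation law. \citet{goldberg2018} approximate general optimal stopping problems to additive accuracy $\varepsilon$ by nested simulation, with a cost bound that is exponential in a power of $1/\varepsilon$. Their method conditions a simulator on invented histories. Theorem~\ref{thm:lower} shows that such conditioning is necessary for beating our curve. A related use of histories that never repeat appears in the lower bounds of \citet{wu2027}.

\section{Sequential calibration of stopping times}
\label{sec:problem}

\subsection{Image reconstruction}

Let $Y\in\mathbb R^K$ be the true image. Step $t$ acquires a band of measurements and brings the sampling rate to $\theta_t$, where
\[
0=\theta_0<\theta_1<\cdots<\theta_{t_{\max}}\le1 .
\]
Let $\F_t$ be the information in the first $t$ bands, with $\F_0$ trivial. The choice of each band may depend on the earlier measurements, through a fixed policy. A fixed model produces an $\F_t$-measurable reconstruction $\hat Y(t)$, with loss
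\[
L(t)=K^{-1}\|Y-\hat Y(t)\|_2^2 .
\]
As in \citet{yang2026}, we assume that $L(t)$ is nonincreasing and that $L(t_{\max})\le c$, where $c>0$ is the target. The target stopping time is $T=\min\{t:L(t)\le c\}$. Thus stopping at $t$ fails exactly when $t<T$.

\subsection{The sequential benchmark}

Let $G_1,\ldots,G_d$ be measurable sets of images with $p_g:=\Pp(Y\in G_g)>0$. They may overlap. Examples are the deciles of true entropy, the images containing a lesion, and the images with a given early reconstruction state. Taking $d=1$ and $G_1=\mathbb R^K$ gives marginal coverage.

A \emph{stopping rule} is a stopping time $\sigma\in\{0,\ldots,t_{\max}\}$ for $(\F_t)$, which may also use a random seed independent of $Y$. Define
\begin{equation}
\label{eq:opt}
\OPT(\beta)=\inf\bigl\{\E\theta_\sigma:\ \Pp(\sigma<T\mid Y\in G_g)\le\beta\text{ for all }g\bigr\}.
\end{equation}
The infimum is over all stopping rules, with full knowledge of the image distribution and no limit on computation.

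\subsection{Rules with few decision times}

Consider marginal coverage. A \emph{$k$-look rule} chooses steps $t_1\le\cdots\le t_{k+1}$ and stops at $t_{k+1}$. It chooses $t_1$ before seeing the image and $t_{i+1}$ from the first $t_i$ bands. A fixed rate has $k=0$, and CoRAS has $k=1$. Let $\OPT_k$ be the infimum in \eqref{eq:opt} over $k$-look rules.

\begin{proposition}[Price of $k$ looks]
\label{prop:looks}
Let $k\ge0$ and $0<\alpha\le1/2$. For every image distribution,
\[
\OPT_k(\alpha)\le2(2/\alpha)^{1/(k+1)}\,\OPT(\alpha/2).
\]
For some imaging system and image distribution, $\OPT(0)>0$ and
\[
\OPT_k(\alpha)\ge\frac{(2\alpha)^{-1/(k+1)}}{4k+8}\,\OPT(0).
\]
\end{proposition}

For fixed $k$, the worst-case ratio $\OPT_k(\alpha)/\OPT(\alpha/2)$ is therefore of order $\alpha^{-1/(k+1)}$. A single look can lose a factor of order $\alpha^{-1/2}$, however well it predicts.

Looking at every step is not enough either, if the rule simply waits until it is confident. Let $\theta_t=t/t_{\max}$. Suppose that a fraction $\alpha/2$ of the images have $T=t_{\max}$, the others have $T=1$, and the first band shows which is which. Then $\OPT(\alpha/2)\le1/t_{\max}$. A rule that waits for $\Pp(T>t\mid\F_t)\le h$, with $h<1$, has expected rate at least $\alpha/2$. A competitive rule must be able to give up on some images, as far as the coverage constraints allow.

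\section{CoDS: Counterexample-Driven Sensing}
\label{sec:method}

\subsection{Acquisition by counterexamples}

CoDS uses a sampler that takes the measurements acquired so far and returns a random image $Y'$. We call the sampler \emph{exact} if $Y'$ follows the conditional law of $Y$. CoDS also uses a \emph{schedule} $g_0,g_1,\ldots\in[d]$ and estimates $\pi_g\in(0,1]$ of the group probabilities $p_g$. These ingredients are fixed before calibration, independently of the calibration and test images. Let $w=\min_t(\theta_{t+1}-\theta_t)$.

Start at $\tau_0=0$. In round $j$, write $t=\tau_j$. If $t=t_{\max}$, set $\tau_{j+1}=t$. Otherwise proceed as follows.
\begin{enumerate}
\item Draw a fresh image $Y'$ from the sampler, given the first $t$ bands.
\item Call $Y'$ a \emph{counterexample} if $Y'\in G_{g_j}$ and $K^{-1}\|Y'-\hat Y(t)\|_2^2>c$.
\item If it is a counterexample, acquire the next band with probability $w/(\theta_{t+1}-\theta_t)$. Set $\tau_{j+1}=t+1$ if a band was acquired, and $\tau_{j+1}=t$ otherwise.
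\end{enumerate}
On a uniform grid, every counterexample buys exactly one band. Group membership is evaluated on the draw, so it need not be observable on the test image.

Round $j$ uses $w\pi_{g_j}$ units of budget. Set
\[
v_0=0,\qquad v_{j+1}=v_j+w\pi_{g_j},\qquad
\tau(v)=\tau_j\quad\text{for }v_j\le v<v_{j+1},
\]
and let $\tau(\infty)=t_{\max}$. Then $\tau(v)$ is a stopping rule, and it is nondecreasing in $v$.

Fix a tuning parameter $\ell>0$, and put
\begin{equation}
\label{eq:ab}
a=\frac1{1-e^{-\ell}},\qquad b=a\ell=a\log\frac a{a-1}.
\end{equation}
For each image, draw an independent $U\in(0,\ell)$ with density $e^u/(e^\ell-1)$. At scale $\lambda\in[0,\infty]$, the rule stops at $\tau(\lambda U)$.

\subsection{Conformal calibration of the budget}

Run the rounds on each fully sampled calibration image $Y_1,\ldots,Y_n$, with independent seeds. Define the score
\begin{equation}
\label{eq:score}
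S_i=\frac{\inf\{v<\infty:\tau^{(i)}(v)\ge T_i\}}{U_i},
\end{equation}
with $\inf\emptyset=\infty$. Image $i$ is reconstructed successfully at scale $\lambda$ exactly when $\lambda\ge S_i$.

Let $n_g$ be the number of calibration images in $G_g$. Let $\hat\lambda_g$ be the $\lceil(1-\alpha)(n_g+1)\rceil$-th smallest value among their scores and one extra value $\infty$. On the test image $Y_{n+1}$, CoDS stops at
\[
\hat\tau=\tau^{(n+1)}(\hat\lambda U_{n+1}),\qquad \hat\lambda=\max_{g}\hat\lambda_g .
\]

\begin{theorem}[Group-conditional validity]
\label{thm:valid}
Assume that $Y_1,\ldots,Y_{n+1}$ are exchangeable and that the loss is nonincreasing with $L(t_{\max})\le c$. For every sampler, schedule and choice of the $\pi_g$,
\[
\Pp\{L_{n+1}(\hat\tau)\le c\mid Y_{n+1}\in G_g\}\ge1-\alpha,\qquad g=1,\ldots,d .
\]
\end{theorem}

The score summarizes the whole sequential run, so no correction for repeated looks is needed.

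\subsection{Comparison with the best sequential rule}

Let $\hat q_t(g)$ be the probability, given $\F_t$, that a draw is a counterexample for group $g$, with $\hat q_{t_{\max}}(g)=0$. Define also
\[
q_t(g)=\Pp(Y\in G_g,\ T>t\mid\F_t),\qquad
\mu_j(g)=\Pp(\tau_j<T\mid Y\in G_g).
\]
An exact sampler has $\hat q_t=q_t$. The number $\mu_j(g)$ is the miscoverage in group $g$ after $j$ rounds.

\begin{assumption}[Accuracy $\eta\ge0$]
\label{ass:accuracy}
For every round $j\ge0$,
\[
\text{\rm(a)}\quad
\E\left|\frac{\hat q_{\tau_j}(g_j)}{\pi_{g_j}}-\frac{q_{\tau_j}(g_j)}{p_{g_j}}\right|\le\eta,
\qquad\qquad
\text{\rm(b)}\quad
\mu_j(g_j)\ge\max_g\mu_j(g)-\eta .
\]
\end{assumption}

Part (a) concerns one binary event per round, on average over images. It does not require the sampler to be close to the posterior as a distribution on $\mathbb R^K$. For an exact sampler, it holds whenever $|p_g/\pi_g-1|\le\eta$ for all $g$. The draw may also be replaced by a coin with any $\F_t$-measurable success probability $\hat q_t(g)$. For example, one can use a classifier, or a horizontal--vertical prediction as in CoRAS, fitted on separate images. All results below apply without change.

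Part (b) is automatic when $d=1$. In general $\mu_j$ depends only on $g_0,\ldots,g_{j-1}$, so the schedule can be built greedily, and the exact greedy schedule satisfies (b) with $\eta=0$. To estimate it, run the first $j$ rounds on a fresh batch of $2\eta^{-2}\log\{4d(j+1)^2/\delta'\}$ or more images from each group. Let $g_j$ be the group with the largest fraction of failures. By Hoeffding's inequality and a union bound, (b) then holds for all $j$ with probability at least $1-\delta'$. An exact sampler can generate these batches itself. This is done once, before deployment.

Write $C_\lambda=\E\theta_{\tau(\lambda U)}$ and $R_\lambda=\max_g\Pp\{\tau(\lambda U)<T\mid Y\in G_g\}$ for the cost and the worst group miscoverage at a fixed scale.

\begin{lemma}[Budget inequality]
\label{lem:budget}
Suppose Assumption~\ref{ass:accuracy} holds. Let $\sigma$ be any stopping rule with miscoverage at most $\beta$ in every group. For every $\lambda\in(0,\infty)$,
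\[
C_\lambda+\lambda(R_\lambda-2\eta)\le a\min\bigl\{1,\ \E\theta_\sigma+\lambda\ell(\beta+\eta)\bigr\}.
\]
\end{lemma}

Calibration stops raising the scale when the worst group reaches miscoverage about $\alpha$. At that point, the terms proportional to $\lambda$ cancel for a competitor with level about $\alpha/b$. This gives our main result.

\begin{theorem}[Competitive sampling rate]
\label{thm:cost}
Assume that the images are i.i.d., that the loss is nonincreasing with $L(t_{\max})\le c$, and that Assumption~\ref{ass:accuracy} holds. Fix $\delta\in(0,1)$, let $n_*=\min_gn_g$, and define
\[
\alpha_n=\alpha-\frac1{n_*}-2\sqrt{\frac{\alpha\log(d/\delta)}{n_*}},
\qquad
\beta_n=\frac{\alpha_n-2\eta}{b}-\eta,
\]
with $\alpha_n=-\infty$ if $n_*=0$. With probability at least $1-\delta$ over the calibration stage, the following holds. If $\beta_n>0$, then
\[
\E[\theta_{\hat\tau}\mid\text{calibration}]\le a\,\OPT(\beta_n),
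\]
and CoDS uses at most $b/\{w(\alpha_n-2\eta)\min_g\pi_g\}$ draws on the test image.
\end{theorem}

With $\eta=0$ and large groups, the bound approaches $a\,\OPT(\alpha/b)$. The choice $\ell=1$ gives $a=b=e/(e-1)\approx1.58$. Other points on the curve are $(a,b)\approx(1.1,2.64)$ and $(5,1.12)$. When $\OPT$ changes slowly with the level, a large $\ell$ makes the guarantee close to optimal at the same level. For instance, if $\OPT(\alpha/b)\le b^{0.05}\OPT(\alpha)$ at $\ell=3$, the limiting bound is below $1.12\,\OPT(\alpha)$.

The theorem assumes no Markov property, smoothness or spectral model. The error $\eta$ is not multiplied by the number of steps.

\section{Limits of adaptive sensing}
\label{sec:limits}

An \emph{on-path procedure} receives $n$ fully sampled i.i.d.\ images and at most $Q$ draws from the exact sampler. Each draw is conditioned on an initial segment of the bands of one of the $n$ images, or on an initial segment of the test bands acquired so far. The procedure may compute anything from these data. It may not condition on invented measurements, such as the bands of an earlier draw. We call it \emph{valid} if its miscoverage in each group, averaged over all its inputs, is at most $\alpha$ under every image distribution.

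CoRAS is on-path, as is any rule trained on finitely many images. With one group, so is CoDS once we cap its budget and perform a full scan when $\hat\lambda$ exceeds the cap.

\begin{theorem}[Optimality of the curve]
\label{thm:lower}
Let $a>1$, $b=a\log\{a/(a-1)\}$ and $1\le b'<b$. Consider either of two cases.
\begin{enumerate}
\item[\rm(i)] Coverage is marginal, and $\alpha>0$ is below a threshold that depends only on $a$ and $b'$.
\item[\rm(ii)] There is one group, chosen along with the imaging system, and $0<\alpha<b'(1-1/a)$.
\end{enumerate}
There is an imaging system with nonincreasing loss such that, for all $n$ and $Q$, every valid on-path procedure has
\[
\E\theta_\tau>a\,\OPT(\alpha/b')
\]
under some image distribution.
\end{theorem}

Thus neither constant in Theorem~\ref{thm:cost} can be lowered while the other is kept. Since $b>1$ for every $a$, no on-path procedure has a universal constant-factor guarantee against $\OPT(\alpha)$ itself. For $a=e/(e-1)$ and $b'$ close to $b$, case (ii) covers all $\alpha\le0.58$.

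The obstacle is that the benchmark knows \emph{when} useful information will arrive, and posterior draws do not reveal this. Better prediction of $T$ does not help. In case (i), the proof also gives a distribution on which the same bound holds for every rule with miscoverage at most $\alpha$ that knows the distribution but observes only the successive conditional laws of $T$.

On a fixed grid with one group, Theorem~\ref{thm:cost} uses $O(1/\alpha)$ draws per test image when $\alpha_n-2\eta$ is of order $\alpha$. This order is also necessary.

\begin{proposition}[Number of draws]
\label{prop:draws}
Consider marginal coverage, and let $a\ge1$ and $0<\alpha\le1/(16a)$. There is an imaging system with two steps, whose grid depends only on $a$, such that the following holds for all $n$ and $Q$. Every valid on-path procedure that uses at most $1/(64a\alpha)$ draws on the test image has $\E\theta_\tau>a\,\OPT(0)$ under some image distribution.
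\end{proposition}

\section{Discussion}
\label{sec:discussion}

CoDS answers the sequential question of \citet{yang2026} with a finite-sample coverage guarantee and, given an accurate sampler and schedule, a cost guarantee that is optimal in the worst case among on-path procedures. The same rule protects groups defined by the true image, such as the high-entropy images that were undercovered in their experiments.

The results have limitations. The benchmark uses the same acquisition policy and reconstruction model as CoDS, so we do not optimize which bands are measured. Calibration needs fully sampled images from every group. The cost bound is informative only when $\eta$ is small compared with $\alpha$, although validity does not depend on $\eta$. Both guarantees average over the random draws and the random budget. We report no experiments.

The proofs use the squared error only through the nested events $\{T>t\}$. They therefore apply to other nonincreasing losses, including losses for a downstream task. One open question is the exact curve for marginal coverage at a fixed level $\alpha$, where the full predictive law of $T$ may allow some improvement.

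\appendix

\section{Technical proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:looks}}

\begin{proof}
The upper bound uses standard geometric checkpoints. Let $\sigma$ have miscoverage at most $\alpha/2$ and cost $C=\E\theta_\sigma$. If $C=0$, then $\sigma=0$ is already a $k$-look rule. Otherwise put $\rho=(2/\alpha)^{1/(k+1)}$, and let $t_i$ be the last step with $\theta_{t_i}\le C\rho^i$. Stop at $t_i$ for the first $i\le k$ with $\sigma\le t_i$, and at $t_{k+1}$ if there is none. This is a $k$-look rule.

If the rule proceeds to $t_i$ with $i\ge2$, then $\theta_\sigma>C\rho^{i-1}$. Its rate is therefore at most $\rho C+\rho\theta_\sigma$, which has mean $2\rho C$. It stops before $\sigma$ only if $\theta_\sigma>2C/\alpha$. By Markov's inequality, this has probability at most $\alpha/2$.

For the lower bound, let $\rho=\lfloor(2\alpha)^{-1/(k+1)}\rfloor\ge1$ and $t_{\max}=\rho^{k+1}$. Use a uniform grid, one coordinate per band, and zero-filled reconstruction. The image has a single nonzero coordinate, large enough that the loss exceeds $c$ until it is acquired. Its position $T$ takes values in $\{1,\rho,\ldots,\rho^{k+1}\}$, with $\Pp(T\ge\rho^i)=\rho^{-i}$. Stopping at $T$ is a stopping rule with no failures, and it uses $\E T\le k+2$ bands on average.

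Fix the seed of a $k$-look rule. Let $x_1\le\cdots\le x_{k+1}$ be the steps it chooses while it sees only zeros, and let $x_0=0$. If $x_{k+1}<\rho^{k+1}$, its miscoverage is at least $\rho^{-(k+1)}\ge2\alpha$. For a rule with miscoverage at most $\alpha$, such seeds have probability at most $1/2$.

For every other seed, there is $i\le k$ with $x_i<\rho^i$ and $x_{i+1}\ge\rho^{i+1}$. On the event $T\ge\rho^i$, the rule acquires at least $\rho^{i+1}$ bands, so it uses at least $\rho$ bands on average. Hence $\OPT_k(\alpha)\ge\rho\,\OPT(0)/(2k+4)$. Finally, $\rho\ge(2\alpha)^{-1/(k+1)}/2$, and $\OPT(0)>0$ because $T\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{proof}
Define $S_{n+1}$ by \eqref{eq:score}, using the seeds of the test run. Each score is the same function of an image and an independent seed. The pairs $(Y_i,S_i)$, $i\le n+1$, are therefore exchangeable.

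Fix $g$, and condition on the set $I=\{i\le n+1:Y_i\in G_g\}$, assuming $n+1\in I$. The $n_g+1$ scores indexed by $I$ remain exchangeable. Let $k=\lceil(1-\alpha)(n_g+1)\rceil$. If $S_{n+1}>\hat\lambda_g$, then $S_{n+1}$ strictly exceeds at least $k$ of the other scores. At most $n_g+1-k\le\alpha(n_g+1)$ members of $I$ have this property. Hence
\[
\Pp(S_{n+1}>\hat\lambda_g\mid Y_{n+1}\in G_g)\le\alpha .
\]
On the complementary event, $S_{n+1}\le\hat\lambda$. Then $\hat\tau\ge T_{n+1}$, and monotonicity gives $L_{n+1}(\hat\tau)\le c$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:budget}}

\begin{proof}
Take the seed of $\sigma$ to be independent of the seeds of CoDS. Write $\Delta_j=\theta_{\tau_{j+1}}-\theta_{\tau_j}$. Let $A$ be either the whole sample space or the event $\{\sigma\le\tau_j\}$.

The seed of round $j$ is independent of the image and of $(\tau_j,\sigma)$. The acquisition probability in step 3 cancels the width of the band, so
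\begin{equation}
\label{eq:spend}
\E[\Delta_j\one_A]=w\,\E[\hat q_{\tau_j}(g_j)\one_A].
\end{equation}
The event $A\cap\{\tau_j=t\}$ is determined by $\F_t$ and by seeds that are independent of $Y$. Conditioning on these and summing over $t$ gives
\begin{equation}
\label{eq:fail}
\E[q_{\tau_j}(g_j)\one_A]=p_{g_j}\,\Pp(A,\ \tau_j<T\mid Y\in G_{g_j}).
\end{equation}
Since $v_{j+1}-v_j=w\pi_{g_j}$, equations \eqref{eq:spend}--\eqref{eq:fail} and Assumption~\ref{ass:accuracy}(a) imply
\begin{equation}
\label{eq:balance}
\left|\frac{\E[\Delta_j\one_A]}{v_{j+1}-v_j}-\Pp(A,\ \tau_j<T\mid Y\in G_{g_j})\right|\le\eta .
\end{equation}

Let $f:[0,\infty)\to[0,1]$ be the piecewise linear function with $f(v_j)=\E\theta_{\tau_j}$. It is nondecreasing, $f(0)=0$, and $\E\theta_{\tau(v)}\le f(v)$. Thus $C_\lambda\le\E f(\lambda U)$.

First let $A$ be the whole space. By \eqref{eq:balance} and Assumption~\ref{ass:accuracy}(b), for $v\in(v_j,v_{j+1})$,
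\[
f'(v)\ge\mu_j(g_j)-\eta\ge\max_g\mu_j(g)-2\eta .
\]
Averaging over $v=\lambda U$ gives $\E f'(\lambda U)\ge R_\lambda-2\eta$.

Next let $A=\{\sigma\le\tau_j\}$. On $A$, the event $\tau_j<T$ implies $\sigma<T$. Hence \eqref{eq:balance} gives
\[
\E[\Delta_j\one\{\sigma\le\tau_j\}]\le(\beta+\eta)(v_{j+1}-v_j).
\]
A round acquires at most one band, so a round that starts before step $\sigma$ cannot pass it. Therefore
\[
\theta_{\tau_j}\le\theta_\sigma+\sum_{i<j}\Delta_i\one\{\sigma\le\tau_i\}.
\]
Taking expectations and interpolating linearly,
\begin{equation}
\label{eq:line}
f(v)\le\E\theta_\sigma+(\beta+\eta)v\qquad\text{for all }v\ge0 .
\end{equation}

Finally, $f$ is absolutely continuous, and the density of $U$ gives
\[
C_\lambda+\lambda(R_\lambda-2\eta)
\le\E[f(\lambda U)+\lambda f'(\lambda U)]
=\frac1{e^\ell-1}\int_0^\ell\frac{d}{du}\bigl\{e^uf(\lambda u)\bigr\}\,du
=a f(\lambda\ell).
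\]
The result follows from $f\le1$ and \eqref{eq:line}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}

\begin{proof}
Let $\Pp_g$ be the law of the score $S$ of an independent image, given that the image lies in $G_g$. Put
\[
\alpha^{(g)}=\alpha-\frac1{n_g}-2\sqrt{\frac{\alpha\log(d/\delta)}{n_g}},
\]
with $\alpha^{(g)}=-\infty$ if $n_g=0$, so that $\alpha^{(g)}\ge\alpha_n$. We first show that, with probability at least $1-\delta$,
\begin{equation}
\label{eq:good}
\Pp_g(S\ge\hat\lambda_g)\ge\alpha^{(g)}\qquad\text{for all }g .
\end{equation}

Fix $g$ and condition on $n_g$. We may assume $\alpha^{(g)}>0$. Let $s^\star\in[0,\infty]$ be the supremum of the $s$ with $\Pp_g(S\ge s)\ge\alpha^{(g)}$. Then $\Pp_g(S\ge s^\star)\ge\alpha^{(g)}\ge\Pp_g(S>s^\star)$.

The inequality in \eqref{eq:good} can fail only if $\hat\lambda_g>s^\star$. This requires at least $r=\lfloor\alpha(n_g+1)\rfloor\ge1$ of the $n_g$ scores to exceed $s^\star$. The number that do is binomial, with mean $m\le n_g\alpha^{(g)}$. We have
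\[
r-m\ge2\sqrt{\alpha n_g\log(d/\delta)},\qquad r\le2\alpha n_g .
\]
The Chernoff bound $\exp\{-(r-m)^2/(2r)\}$ is therefore at most $\delta/d$. A union bound proves \eqref{eq:good}.

Now fix a calibration outcome for which \eqref{eq:good} holds and $\beta_n>0$. In particular, $\alpha_n>2\eta$. If $\hat\lambda=0$, CoDS makes no draws and acquires nothing, so assume $\hat\lambda>0$.

Since $R_\lambda=\max_g\Pp_g(S>\lambda)$, applying \eqref{eq:good} to a group with $\hat\lambda_g=\hat\lambda$ gives $R_\lambda\ge\alpha_n$ for all $0<\lambda<\hat\lambda$. Lemma~\ref{lem:budget}, applied with the full scan as $\sigma$, gives $\lambda(\alpha_n-2\eta)\le a$ for all these $\lambda$. Hence
\[
\hat\lambda\le\frac a{\alpha_n-2\eta}<\infty .
\]
The budget is at most $\hat\lambda\ell$, and each round uses at least $w\min_g\pi_g$ of it. This proves the bound on the number of draws.

The numerator in \eqref{eq:score} is independent of $U$, which has a density. So $S$ has no atoms in $(0,\infty)$, and $R_{\hat\lambda}\ge\alpha_n$ as well. Let $\sigma$ be any rule with miscoverage at most $\beta_n$ in every group. Since $a\ell(\beta_n+\eta)=\alpha_n-2\eta$, Lemma~\ref{lem:budget} gives
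\[
C_{\hat\lambda}+\hat\lambda(\alpha_n-2\eta)\le a\,\E\theta_\sigma+\hat\lambda(\alpha_n-2\eta).
\]
Taking the infimum over $\sigma$ yields $C_{\hat\lambda}\le a\,\OPT(\beta_n)$. The test run is independent of calibration, so $C_{\hat\lambda}$ is its conditional expected rate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Parameters.} Let $\ell=\log\{a/(a-1)\}$ and $\gamma=(b-b')e^{-\ell}/4$, so that $0<\gamma<1/4$. For an integer $B\ge2$, put
\[
y=1-1/B,\qquad J_0=\lfloor B\ell\rfloor,\qquad x=y^{J_0},\qquad
\kappa=2+B(1-x)-J_0x .
\]
As $B\to\infty$, we have $x\to e^{-\ell}=1-1/a$ and
\[
\frac{a\kappa}B+b'x\ \longrightarrow\ a(1-e^{-\ell})-a\ell e^{-\ell}+b'e^{-\ell}=1-4\gamma .
\]
Fix $B$ so large that $J_0\ge1$ and
\begin{equation}
\label{eq:param}
a\kappa+Bb'x\le B(1-2\gamma).
\end{equation}
In case (ii), require also $b'x>\alpha$. Fix an integer $D>J_0$ with $y^D\le\gamma/2$.

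In case (i), assume $\alpha\le b'x/D$ and put $p=\alpha/(b'x)$. In case (ii), choose any $p>0$ with $p\le1/D$ and $b'xp\le\alpha$. In both cases $pD\le1$.

\emph{Images.} Let $t_{\max}=D$ and $\theta_t=t/D$, and use zero-filled reconstruction, so that the loss is nonincreasing. Let $N$ be a large integer. Band $t$ contains a label $(I_t,W_t)$, and band 1 also contains a header $(I_0,W_0)$. All these pairs are independent and uniform on $[N]\times[0,1)$.

A distribution $P_\varphi$ is specified by an array of keys $\varphi(i,k)\in[0,1)$, for $i\in[N]$ and $k\in\{0\}\cup[N]$. Let $F$ be the distribution function on $\{1,\ldots,D\}$ with $1-F(s)=y^s$ for $s<D$. Writing $\langle\cdot\rangle$ for the fractional part, define
\[
J=F^{-1}\bigl(\langle W_0+\varphi(I_0,0)\rangle\bigr),\qquad
H=\one\bigl\{\langle W_J+\varphi(I_0,I_J)\rangle<p\bigr\}.
\]
Band $D$ also contains a multiple of $H$. Scale the coordinates so that the labels and header alone never push the loss above $c$, while $H=1$ does until band $D$ is acquired. Then $T=DH$. For every $\varphi$, the variable $J$ has law $F$ and is known at step 1. The bit $H$ is Bernoulli$(p)$, is independent of $J$, and is known at step $J$.

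In case (ii), add to the label of band $D$ an independent bit $H'$, and take $G_1=\{H=1\}\cup\{H'=1\}$. Choose the law of $H'$ so that $\Pp(G_1)=b'xp/\alpha$, which lies in $[p,1]$. Every failure occurs in $G_1$. So in both cases a valid procedure satisfies
\begin{equation}
\label{eq:valid}
\Pp(\tau<T)\le b'xp
\end{equation}
under every $P_\varphi$, and a rule with failure probability $xp$ has miscoverage $\alpha/b'$.

\emph{The benchmark.} Acquire band 1, and stop if $J>J_0$. Otherwise continue to step $J$, stop there if $H=0$, and complete the scan if $H=1$. This rule fails with probability $xp$. Its expected number of bands is at most
\[
1+\E[J\one\{J\le J_0\}]+pD\le2+B(1-x)-J_0x=\kappa .
\]
Hence $\OPT(\alpha/b')\le\kappa/D$ under every $P_\varphi$.

\emph{What a procedure can learn.} Draw the keys independently and uniformly. A draw conditioned on no bands is simply another image from $P_\varphi$. We therefore give the procedure $n+Q$ independent images, together with the full row $\varphi(i,\cdot)$ for each of their header indices $i$. With these it can produce every permitted draw except those conditioned on at least one test band.

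Generate in advance $Q$ independent spare sequences of labels $(I_t^{(m)},W_t^{(m)})$, and set
\[
H^{(m)}=\one\bigl\{\langle W_J^{(m)}+\varphi(I_0,I_J^{(m)})\rangle<p\bigr\},\qquad m\in[Q].
\]
If the $m$-th test draw is conditioned on $t$ bands, with $1\le t<J$, answer it by completing the observed labels with the $m$-th spare sequence and the bit $H^{(m)}$. This is an exact posterior draw.

Let $\mathcal A$ be generated by the $n+Q$ images and their key rows, the seed of the procedure, the test header and labels, and the spare labels. Let $E\in\mathcal A$ be the event that $I_0$ differs from all $n+Q$ header indices and that, for each $t\ge1$, the indices $I_t,I_t^{(1)},\ldots,I_t^{(Q)}$ are distinct. Choose $N$ so large that
\[
\Pp(E^c)\le\frac{n+Q+D(Q+1)^2}N\le\frac\gamma2 .
\]
On $E$, given $\mathcal A$, the row $\varphi(I_0,\cdot)$ is still independent and uniform. The variables $J,H,H^{(1)},\ldots,H^{(Q)}$ use distinct entries of this row. They are therefore conditionally independent, with $J\sim F$ and all the bits Bernoulli$(p)$.

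Consider an auxiliary run in which test draws are answered in this way at all steps before $D$, whatever the value of $J$. Let $s$ be the step at which it stops, with $s=D$ if it requests the last band. Then $s$ is a function of $\mathcal A$ and the $H^{(m)}$. Given $E$, the variables $s$, $J$ and $H$ are independent.

The real and auxiliary runs agree as long as the current step is below $J$. Hence $\tau\ge\min(s,J)$, and the procedure fails whenever $s<J$ and $H=1$. For each fixed $s<D$,
\[
\E\min(s,J)+B\,\Pp(J>s)=B(1-y^s)+By^s=B .
\]
For $s=D$, the left side is $B(1-y^D)\ge B(1-\gamma/2)$. Averaging over the keys as well, we obtain
\begin{equation}
\label{eq:ski}
\E\tau+\frac Bp\,\Pp(\tau<T)\ge B(1-\gamma/2)^2\ge B(1-\gamma).
\end{equation}

\emph{Conclusion.} By \eqref{eq:valid}, \eqref{eq:ski} and \eqref{eq:param},
\[
\E\tau\ge B(1-\gamma)-Bb'x\ge a\kappa+\gamma B .
\]
Some fixed $\varphi$ therefore has $\E\theta_\tau>a\kappa/D\ge a\,\OPT(\alpha/b')$.

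For the remark after the theorem, fix any $\varphi$ in case (i). At every step $t<J$, the conditional law of $T$ is $(1-p)\delta_0+p\delta_D$. For a rule that observes only these laws, let $s$ be the step at which it would stop if the law never changed. Then $s$ depends only on its seed and is independent of $(J,H)$. So \eqref{eq:ski} and the conclusion hold as before.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:draws}}

\begin{proof}
Put $\rho=1/(8a)$ and $q=2\alpha/\rho\le1$. Let $\theta_1=\rho$ and $\theta_2=1$. Band 1 contains a header $(I_0,W_0)$ as above, which determines a type
\[
Z=\one\{\langle W_0+\varphi(I_0,0)\rangle<\rho\}.
\]
Band 2 contains a multiple of $H=ZH_0$, where $H_0$ is an independent Bernoulli$(q)$ bit. With zero-filling and the same scaling as above, $T=2H$. Acquiring band 1 and continuing exactly when $Z=1$ never fails. Hence $\OPT(0)\le2\rho=1/(4a)$ for every $\varphi$.

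Draw the keys uniformly, and give the procedure $n+Q$ images and their keys as before. Let $E$ be the event that the test index $I_0$ is new, and choose $N$ so that $\Pp(E)>20/21$. Given $E$, the type $Z$ is Bernoulli$(\rho)$ and is independent of those images and keys, of the test header, and of the seed.

Let $u$ be the probability, given $E$, that the procedure reaches step 2 when all its draws conditioned on the test header have $H=0$. It makes at most $1/(64a\alpha)=1/(4q)$ such draws. When $Z=1$, they all have $H=0$ with probability at least $3/4$. Validity therefore requires
\[
\alpha\ge\Pp(E)\,\rho q\cdot\tfrac34(1-u)=\tfrac32\alpha\,\Pp(E)(1-u),
\]
so $\Pp(E)u\ge\Pp(E)-2/3>2/7$. When $Z=0$, every such draw has $H=0$. Averaged over the keys,
\[
\E\theta_\tau\ge(1-\rho)\,\Pp(E)\,u>\tfrac78\cdot\tfrac27=\tfrac14 .
\]
Some fixed $\varphi$ therefore has $\E\theta_\tau>1/4\ge a\,\OPT(0)$.
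\end{proof}

\end{document}
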